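# Optimal Control Solutions and Quantities of Interest under Uniformly Small Errors in Component Functions: A BMO Limit and Sharp Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work determines, to leading order, which trajectories can solve an optimal control problem (OCP) when a time/state/control-dependent component function in the dynamics and objective is known only up to a value error of size $\eta$. We consider minimizers near a nominal solution that satisfies a second-order sufficient condition and has an input matrix of full column rank. If the linearized system is controllable on every time interval, the possible solution errors, divided by $\sqrt\eta$, have an explicit convex set of weak limits. The asymptotic worst-case error in a quantity of interest (QoI) is then exactly an atomic, Hardy-type seminorm of the adjoint solution. If the data are regular in time and a weight given by the Hamiltonian is bounded away from zero, the limit set is the unit ball of a norm of bounded mean oscillation (BMO). Under these two conditions, without controllability, a bound $L$ on the state derivative of the error, with $\sqrt\eta\ll L\ll1$, gives a worst-case pointwise control error of exact order $\sqrt\eta\log(L/\sqrt\eta)$.

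## 1 Introduction

We determine how far the solution of an optimal control problem (OCP), and a quantity of interest (QoI) computed from it, can move when a component function is known only up to an error bar on its values. Cangelosi and Heinkenschloss [CH25a] proved that the solution and the QoI are Fréchet differentiable with respect to the component function, in a norm involving three derivatives. Their QoI error estimate, which underlies the refinement method in [CH25b], is linear in the surrogate error and requires bounds on the first derivatives of that error. In the simulation setting of [CH24], only values enter the sensitivity. Since measured coefficients and validated surrogates often come with error bars for values alone, we ask: *which trajectories are optimal for some component function within the error bars?*

Let $I=(t_0,t_f)$, and let $y=(x,u,p)$ collect the state, control, and parameters. As in [CH25a], we consider

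$$
\begin{aligned}
\min_y\quad & J(y;g):=\varphi(x(t_f),p)+\int_I l\big(t,y(t),g(t,y(t))\big)\,dt\\
\text{s.t.}\quad & x'(t)=f\big(t,y(t),g(t,y(t))\big)\ \text{ for almost all (a.a.) }t\in I,\qquad x(t_0)=x_0,
\end{aligned}\tag{1.1}
$$

and the QoI

$$
q(y;g):=\phi(x(t_f),p)+\int_I\ell\big(t,y(t),g(t,y(t))\big)\,dt. \tag{1.2}
$$

A solution $\bar y$ has been computed with a surrogate $\hat g$. The true component function $g$ satisfies

$$
|g_i(t,y)-\hat g_i(t,y)|\le\eta\,\epsilon_i(t),\qquad i=1,\dots,n_g,\quad\text{a.a. }t\in I,\ \text{all }y. \tag{1.3}
$$

We study minimizers of the true problem over a fixed neighborhood of $\bar y$. Throughout, we assume smooth data, a second-order sufficient condition, and full column rank of the linearized input matrix. There are three main results.

1. **The limit set** (Theorem 2.8). If the linearized system is controllable on every subinterval, the weak limits of $(y-\bar y)/\sqrt\eta$ as $\eta\to0$ form exactly a convex set $\mathcal B$. It is defined by one global quadratic inequality and one for each subinterval. Controllability can be replaced by the requirement that $(g-\hat g)_x\to0$ uniformly, at any rate.

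2. **The exact QoI error** (Theorem 3.1). Under the same controllability hypothesis, the worst-case QoI error is $(2\|\tilde z\|_{\rm at}+o(1))\sqrt\eta$. Here $-\tilde z$ solves the adjoint linear quadratic problem of [CH25a], and $\|\cdot\|_{\rm at}$ is an atomic seminorm of the kind that defines the Hardy space $H^1$.

3. **The control error** (Theorems 2.11–2.13). Suppose the data are regular in time (Assumption 2.9) and the weight $w$ in (2.3) is bounded away from zero. Then $\mathcal B$ is the unit ball of a BMO norm. If $|(g-\hat g)_x|\le L$ with $C_1\sqrt\eta\le L\le L_0$, for constants $C_1,L_0$, the worst-case value of $\|u-\bar u\|_\infty$ has exact order $\sqrt\eta\log(L/\sqrt\eta)$. These statements do not require controllability.

The lower bounds use errors that depend explicitly on time, as the setting of [CH25a] permits. For time-independent errors we assert only the upper bounds.

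Two types of general estimates were available before. Lipschitz stability results such as [DH93], [JOV24] control the solution error in $L^\infty$, but are linear in the derivative error. Quadratic growth arguments [AW93], [BS00, Sec. 4.4] need only values, and give an $O(\sqrt\eta)$ bound in $L^2$. See [LDL+26] for a recent mean-square bound under model mismatch. Quadratic growth yields the global inequality in the definition of $\mathcal B$, and Section 4 shows that this can overestimate the QoI error by an arbitrarily large factor.

The closest earlier result we know is due to Khanin, Khmelev, and Sobolevskii [KKS05]. For a particle in a time-dependent potential that is bounded together with its gradient, they proved sharp logarithmic bounds on the endpoint velocity of action minimizers. After rescaling, their quadratic case is the logarithmic law above for $x'=u$ with an additive error in the cost. They compare trajectories on subintervals and use moving potentials, and we use both ideas. Local comparison is also standard for almost minimizers and Hamilton–Jacobi equations [Anz83], [CC10]. Our third result extends the logarithmic law to nonlinear and underactuated systems with errors in the dynamics. To our knowledge, the exact limit set and the exact QoI constant are new even for $x'=u$.

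Section 2 analyzes the OCP solution, and Section 3 treats the QoI. Section 4 evaluates the QoI constant in an example and shows that controllability cannot simply be dropped.

**Notation.** We use $|\cdot|$ for Euclidean and induced matrix norms, and $\|\cdot\|_s$ for the norm of $L^s(I)$. Dimensions of vector-valued function spaces are suppressed. The letter $K=(a,b)$ always denotes a nonempty subinterval of $I$, with length $|K|$. The mean and the mean oscillation of a function $v$ are

$$
v_K:=\frac1{|K|}\int_Kv\,dt,\qquad [v]:=\sup_K\frac1{|K|}\int_K|v-v_K|\,dt .
$$

Elements of $\mathcal Y:=W^{1,2}(I)\times L^2(I)\times\mathbb R^{n_p}$ are written $z=(z^x,z^u,z^p)$. We set $\delta y=(\delta x,\delta u,\delta p):=y-\bar y$.

## 2 Perturbation Analysis

The bound (1.3) does not make the perturbation of the optimality system small, so we compare objective values instead of applying the Implicit Function Theorem. Section 2.1 gives the setting, and Section 2.2 the basic estimates. The limit set is found in Section 2.3 and related to BMO in Section 2.4.

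We use two classical inequalities; see [JN61] and [HLP52].

**Theorem 2.1.**

(i) *(John–Nirenberg)* For $1\le s<\infty$, one has $\|v-v_K\|_{L^s(K)}\le Cs\,[v]\,|K|^{1/s}$, where $C$ depends only on the number of components of $v$.

(ii) *(Hardy)* If $\xi\in W^{1,2}(I)$ and $\xi(t_0)=0$, then $\|\xi/(\cdot-t_0)\|_2\le2\|\xi'\|_2$.

### 2.1 Problem Setting

As in [CH25a], let $\mathcal G^3$ consist of the functions $g(t,y)$ that are measurable in $t$, three times continuously differentiable in $y$, and bounded together with these derivatives. Define

$$
\mathcal E(\eta):=\{g\in\mathcal G^3:\ (1.3)\text{ holds}\},\qquad
\mathcal E(\eta,L):=\{g\in\mathcal E(\eta):\ |(g-\hat g)_x|\le L\}.
$$

No uniform bound on the $\mathcal G^3$ norm is imposed.

**Assumption 2.2.**

(i) The functions $f,l,\ell$ are measurable in $t$ and twice differentiable in $(y,g)$. They and these derivatives are bounded and Lipschitz on bounded sets, uniformly in $t$.

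(ii) The functions $\varphi,\phi$ have locally Lipschitz second derivatives.

(iii) We have $\hat g\in\mathcal G^3$ and $0\le\epsilon_i\in L^\infty(I)$.

Set

$$
F^g(t,y):=f(t,y,g(t,y)),\qquad H^g(t,y,\lambda):=l(t,y,g(t,y))+\lambda^TF^g(t,y),
$$

and omit the superscript when $g=\hat g$. Let $\bar y\in W^{1,\infty}\times L^\infty\times\mathbb R^{n_p}$ satisfy the state equation with $g=\hat g$, and let $\bar\lambda$ solve

$$
-\bar\lambda'=\nabla_xH(t,\bar y,\bar\lambda),\qquad\bar\lambda(t_f)=\nabla_x\varphi(\bar x(t_f),\bar p).
$$

A bar denotes evaluation at $(\bar y,\bar\lambda,\hat g)$. Let $A=\bar F_x$, $B=\bar F_u$, $D=\bar F_p$, and $R=\nabla^2_{uu}\bar H$. Let $\Phi(t,s)$ be the transition matrix of $A$. The linearized trajectories and the second variation are

$$
\mathcal X:=\{z\in\mathcal Y:\ (z^x)'=Az^x+Bz^u+Dz^p,\ z^x(t_0)=0\},\tag{2.1}
$$

$$
\langle z,h\rangle:=\int_Iz^T\nabla^2_{yy}\bar H\,h\,dt+
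\begin{pmatrix}z^x(t_f)\\ z^p\end{pmatrix}^{T}\nabla^2\bar\varphi\begin{pmatrix}h^x(t_f)\\ h^p\end{pmatrix},\qquad z,h\in\mathcal Y.\tag{2.2}
$$

**Assumption 2.3.**

(i) $\nabla_u\bar H=0$ for a.a. $t$, and $\nabla_p\bar\varphi+\int_I\nabla_p\bar H\,dt=0$.

(ii) For some $\alpha>0$, we have $R(t)\succeq\alpha\,\mathrm{Id}$ for a.a. $t$, and $\langle z,z\rangle\ge\alpha(\|z^u\|_2^2+|z^p|^2)$ on $\mathcal X$.

(iii) $B(t)$ has full column rank for a.a. $t$.

Thus $\|z\|:=\langle z,z\rangle^{1/2}$ is a Hilbert norm on $\mathcal X$, equivalent to $\|z\|_{\mathcal Y}$. The error bars enter the analysis through

$$
d:=\nabla_g\bar l+\bar f_g^{\,T}\bar\lambda,\qquad w:=\sum_i|d_i|\,\epsilon_i,\qquad W(S):=\int_Sw\,dt.\tag{2.3}
$$

We also set $\sigma_i:=\operatorname{sgn}(d_i)\epsilon_i$, so that $d^T\sigma=w$.

**Remark 2.4.** Derivatives of $H$ with respect to $y$ are total derivatives. In particular, $\nabla^2_{yy}\bar H$ contains $\sum_id_i\nabla^2_{yy}\hat g_i$. This term, and the term $\nabla_g\bar l$ in $d$, are absent from the formulas displayed in [CH25a, (2.14)]. We include both when referring to the adjoint problem of that paper.

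Let

$$
\mathcal U:=\{(u,p):\ \|u-\bar u\|_\infty\le\rho,\ |p-\bar p|\le\rho\}.
$$

Throughout, $\rho>0$ is fixed and sufficiently small, $L_0\in(0,\rho]$ is then chosen sufficiently small, and $0<\eta\le L_0^2$. Constants $c,C>0$ depend on the problem data, but not on $\rho,\eta,L,g$, or $K$.

For $g\in\mathcal E(\eta)$, we have $|F^g-F|\le C\eta$ near $\bar y$, and $F^g$ is locally Lipschitz in $y$. By Gronwall's inequality, each $(u,p)\in\mathcal U$ generates a unique state on $I$, with $\|\delta x\|_\infty\le C\rho$. The state depends continuously on $(u,p)\in L^2\times\mathbb R^{n_p}$. We call such triples *$g$-feasible* and define

$$
\mathcal S(g):=\{\text{minimizers of }J(\cdot\,;g)\text{ among the }g\text{-feasible triples}\}.
$$

This set may be empty. We prove that it is nonempty for the component functions used in the lower bounds.

### 2.2 Expansion of the Dynamics and the Objective

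For a $g$-feasible $y$, let $z(y)\in\mathcal X$ be the element with control $\delta u$ and parameter $\delta p$. Write $e:=g-\hat g$. Integration by parts gives

$$
J(y;g)=\mathcal L(y)+\int_IE(t,y(t))\,dt,\tag{2.4}
$$

where $E(t,y):=(H^g-H)(t,y,\bar\lambda(t))$ and

$$
\mathcal L(y):=\varphi(x(t_f),p)-\bar\lambda(t_f)^Tx(t_f)+\bar\lambda(t_0)^Tx_0+\int_I\big(H(t,y,\bar\lambda)+\bar\lambda'^Tx\big)\,dt .
$$

The first-order conditions say that $\mathcal L'(\bar y)=0$. Hence Taylor's theorem gives, in a fixed $L^\infty$ neighborhood of $\bar y$,

$$
\mathcal L'(\bar y+v)h=\langle v,h\rangle+O(\|v\|_{\mathcal Y}^2\|h\|_\infty),\qquad
E=d^Te+O(\eta|y-\bar y|+\eta^2).\tag{2.5}
$$

If $g\in\mathcal E(\eta,L)$, the chain rule also gives

$$
|F^g_x-F_x|\le C(L+\eta),\qquad|\nabla_xH^g-\nabla_xH|\le C(L+\eta)(1+|\lambda|).\tag{2.6}
$$

**Lemma 2.5.** *Let Assumptions 2.2 and 2.3 hold. Let $g\in\mathcal E(\eta)$, let $y$ be $g$-feasible, and set $z=z(y)$. Then*

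$$
\|\delta y\|_{\mathcal Y}\le C(\|z\|+\eta),\qquad\|\delta x-z^x\|_\infty\le C(\|z\|^2+\eta),\tag{2.7}
$$

$$
\Big|J(y;g)-\bar J-\tfrac12\|z\|^2-\int_Id^Te(t,y)\,dt\Big|\le C\big((\|\delta u\|_\infty+\|z\|)\|z\|^2+\eta\|z\|+\eta^2\big).\tag{2.8}
$$

*In particular, $J(y;g)-\bar J\ge\frac14\|z\|^2-C\eta$. If $y\in\mathcal S(g)$, then $\|z\|\le C\sqrt\eta$.*

*Proof.* Gronwall's inequality, applied to $|\delta x'|\le C(|\delta y|+\eta)$ and to

$$
(\delta x-z^x)'=A(\delta x-z^x)+O(|\delta y|^2+\eta),\tag{2.9}
$$

gives (2.7). By (2.5),

$$
\mathcal L(y)-\bar J=\tfrac12\langle\delta y,\delta y\rangle+O(\|\delta y\|_\infty\|\delta y\|_{\mathcal Y}^2).
$$

Replacing $\delta y$ by $z$ with the help of (2.7), and using (2.4) and (2.5), yields (2.8). The lower bound follows because $\|\delta u\|_\infty+\|z\|\le C\rho$. Finally, the triple generated by $(\bar u,\bar p)$ has objective value at most $\bar J+C\eta$, which gives the last claim. ∎

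The next lemma provides existence and pointwise bounds. For later use it allows an additional linear term in the objective.

**Lemma 2.6.** *Let Assumptions 2.2 and 2.3 hold. Let $L\le L_0$, $g\in\mathcal E(\eta,L)$, and $\|k\|_\infty\le L$. On the $g$-feasible set, consider $J_k(y):=J(y;g)+\int_Ik^T\delta x\,dt$.*

(i) *If $g-\hat g$ does not depend on $u$, then $J_k$ has a minimizer.*

(ii) *Let $y$ be a minimizer with $\|z(y)\|\le C\sqrt\eta$, which is automatic if $k=0$. Let $\lambda=\bar\lambda+\mu$ be its costate, and let $U(t)$ minimize*

$$
\Psi_t(s):=H\big(t,\bar x(t),\bar u(t)+s,\bar p,\lambda(t)\big)\quad\text{over }|s|\le\rho .
$$

*Then*

$$
\|\delta u-U\|_\infty\le C\sqrt\eta,\qquad\|\delta y\|_\infty+\|\mu\|_\infty+\|\mu'\|_\infty\le C(L+\sqrt\eta).\tag{2.10}
$$

*In particular, $\|\delta y\|_\infty\le\rho/2$, so the constraints defining $\mathcal U$ are inactive.*

*Proof.* The costate of a feasible triple solves $-\lambda'=\nabla_xH^g+k$ with $\lambda(t_f)=\nabla_x\varphi$. By (2.6) it is bounded by $C$, and

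$$
-\mu'=A^T\mu+k+(\nabla_xH^g-\nabla_xH)+O(|\delta y|),\qquad|\mu(t_f)|\le C\|\delta y\|_{\mathcal Y}.\tag{2.11}
$$

Thus $\|\mu\|_\infty\le C(L+\eta+\|\delta y\|_{\mathcal Y})\le C\rho$.

(i) Here $\nabla^2_{uu}H^g=\nabla^2_{uu}H+O(\eta)\succeq\frac\alpha2\mathrm{Id}$ within distance $C\rho$ of $(\bar y,\bar\lambda)$. The reduced objective is continuous and bounded on the complete metric space $\mathcal U\subset L^2\times\mathbb R^{n_p}$. Ekeland's principle [Eke74] gives a minimizing sequence whose $n$th term minimizes the objective plus $1/n$ times the distance to that term. Differentiating along segments, we obtain

$$
\int_I\nabla_uH^g(t,y_n,\lambda_n)^T(u-u_n)\,dt\ge-\tfrac1n\|u-u_n\|_2\qquad\text{whenever }\|u-\bar u\|_\infty\le\rho .
$$

By the Arzelà–Ascoli theorem, $(x_n,p_n,\lambda_n)$ converges uniformly along a subsequence. Test the $n$th inequality with $u_m$ and the $m$th with $u_n$, and add. This gives $\frac\alpha2\|u_n-u_m\|_2^2\le o(1)\|u_n-u_m\|_2$ as $n,m\to\infty$. Hence $u_n$ converges in $L^2$, and the limit defines a minimizer.

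(ii) We have $\|\mu\|_\infty\le C(L+\sqrt\eta)$. The function $\Psi_t$ is $\frac\alpha2$-strongly convex on $|s|\le\rho$, and $\nabla\Psi_t(0)=B^T\mu$. Therefore $|U|\le C|\mu|$.

By Pontryagin's principle for free-endpoint problems [Vin00, Ch. 6], $\delta u(t)$ minimizes $s\mapsto H^g(t,x,\bar u+s,p,\lambda)$ over $|s|\le\rho$ for a.a. $t$. Since $|\delta x|+|\delta p|\le C\sqrt\eta$, this function is the sum of $\Psi_t$, a $C\sqrt\eta$-Lipschitz function, and a function bounded by $C\eta$. Hence

$$
\tfrac\alpha4|\delta u-U|^2\le\Psi_t(\delta u)-\Psi_t(U)\le C\sqrt\eta\,|\delta u-U|+C\eta .
$$

This proves the bounds on $\delta u-U$ and $\delta y$. The bound on $\mu'$ now follows from (2.11). ∎

### 2.3 The Limit Set of OCP Solutions

Let

$$
\mathcal X_K:=\{h\in\mathcal X:\ h^p=0,\ (h^x,h^u)=0\text{ a.e. on }I\setminus K\},
$$

and let $P_K$ be the orthogonal projection of $\mathcal X$ onto $\mathcal X_K$. Elements of $\mathcal X_K$ satisfy $h^x(b)=0$ if $b<t_f$, while their final state is free if $b=t_f$. Computing $P_Kz$ amounts to solving a linear quadratic problem on $K$. Define

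$$
\boxed{\ \mathcal B:=\big\{z\in\mathcal X:\ \|z\|^2\le4W(I),\quad\|P_Kz\|^2\le4W(K)\text{ for every }K\big\}.\ }\tag{2.12}
$$

The inequalities reflect the fact that a detour confined to $K$ changes the contribution of the model error by at most about $2\eta W(K)$. To show that they are the only restrictions, we place a narrow well around a prescribed trajectory. Let $\chi_r(s):=1-\exp(-|s|^2/r^2)$.

**Lemma 2.7.** *Let Assumptions 2.2 and 2.3 hold, let $z_0\in\theta\mathcal B$ with $0<\theta<1$, and define on $\mathcal X$*

$$
\Gamma_r(z):=\tfrac12\|z\|^2+2\int_Iw\,\chi_r(z^x-z_0^x,\ z^p-z_0^p)\,dt .
$$

*For every $\gamma>0$ there is $r>0$ such that $\Gamma_r(z)\le\Gamma_r(z_0)+r$ implies $\|z-z_0\|\le\gamma$.*

*Proof.* For $h\in\mathcal X$, let $S(h):=\{t\in I:(h^x(t),h^p)\ne0\}$. We first show that

$$
|\langle z_0,h\rangle|\le2\theta\,\|h\|\,W(S(h))^{1/2}.\tag{2.13}
$$

If $h^p\ne0$, then $S(h)=I$, and the first inequality in (2.12) applies. Otherwise, $S(h)$ is a countable disjoint union of open intervals $K_j$. Almost everywhere outside $S(h)$ we have $(h^x)'=0$, hence $Bh^u=0$, and therefore $h^u=0$ by Assumption 2.3(iii). Thus $h$ is the orthogonal sum of the elements $h_j:=h\mathbf 1_{K_j}\in\mathcal X_{K_j}$. Each satisfies $|\langle z_0,h_j\rangle|\le2\theta\|h_j\|W(K_j)^{1/2}$, and the Cauchy–Schwarz inequality gives (2.13).

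If the lemma were false, there would be $r_n\to0$ and $h_n\in\mathcal X$ with $\|h_n\|>\gamma$ and

$$
\langle z_0,h_n\rangle+\tfrac12\|h_n\|^2+2\int_Iw\,\chi_{r_n}(h_n^x,h_n^p)\,dt\le r_n .
$$

The sequence is bounded. Along a subsequence, $h_n\rightharpoonup h$ and $\|h_n\|\to s\ge\max\{\gamma,\|h\|\}$. The states and parameters converge pointwise, so $\chi_{r_n}(h_n^x,h_n^p)\to1$ on $S(h)$. Fatou's lemma and (2.13) give

$$
0\ge-2\theta s\,W(S(h))^{1/2}+\tfrac12s^2+2W(S(h))\ge\tfrac12(1-\theta^2)s^2>0,
$$

a contradiction. ∎

We call $(A,B)$ *controllable on every subinterval* if the Gramian

$$
G_K:=\int_K\Phi(b,t)B(t)B(t)^T\Phi(b,t)^T\,dt
$$

is invertible for every $K$. For constant matrices this is the Kalman rank condition.

**Theorem 2.8.** *Let Assumptions 2.2 and 2.3 hold.*

(i) *Let $\eta_n\to0$, $g_n\in\mathcal E(\eta_n)$, and $y_n\in\mathcal S(g_n)$. Suppose that either*

- (a) *$(A,B)$ is controllable on every subinterval, or*
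- (b) *$g_n\in\mathcal E(\eta_n,L_n)$ with $L_n\to0$.*

*Then $(y_n-\bar y)/\sqrt{\eta_n}$ is bounded in $\mathcal Y$, and all of its weak accumulation points lie in $\mathcal B$.*

(ii) *Let $z\in\mathcal B$, and let $L(\eta)/\sqrt\eta\to\infty$ as $\eta\to0$. For all small $\eta$ there is $g_\eta\in\mathcal E(\eta,L(\eta))$ such that $\mathcal S(g_\eta)$ is nonempty, consists of $L^\infty$-local minimizers of (1.1), and satisfies*

$$
\lim_{\eta\to0}\ \sup_{y\in\mathcal S(g_\eta)}\Big\|\frac{y-\bar y}{\sqrt\eta}-z\Big\|_{\mathcal Y}=0 .
$$

*Proof.* (i) Boundedness follows from Lemma 2.5. Pass to a subsequence with weak limit $z$, and drop the index $n$. By (2.7), also $z(y)/\sqrt\eta\rightharpoonup z$, so $z\in\mathcal X$.

Fix $h$ with bounded control, where either $h\in\mathcal X_K$, or $h\in\mathcal X$ and $K=I$. In this part of the proof, $O(\cdot)$ may depend on $h,K,\rho$. The set $\Omega:=\{|\delta u|\le\rho/2\}$ has a complement of measure $O(\eta)$. For $\nu\in\mathbb R^{n_x}$ with $|\nu|\le1$ and small $\eta$, the pair

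$$
\tilde u:=u+\sqrt\eta\,\mathbf 1_\Omega\big(h^u+\mathbf 1_KB^T\Phi(b,\cdot)^T\nu\big),\qquad\tilde p:=p+\sqrt\eta\,h^p
$$

belongs to $\mathcal U$. Let $\tilde y$ be the corresponding $g$-feasible triple.

Suppose first that (a) holds and $b<t_f$. Applying (2.7) to $y$ and $\tilde y$ gives

$$
\eta^{-1/2}(\tilde x-x)(b)=G_K\nu+O(\sqrt\eta),
$$

uniformly in $\nu$. The continuous map $\nu\mapsto\nu-\eta^{-1/2}G_K^{-1}(\tilde x-x)(b)$ therefore sends the unit ball into a ball of radius $O(\sqrt\eta)$ about zero. Brouwer's theorem gives $\nu=O(\sqrt\eta)$ with $\tilde x(b)=x(b)$. By uniqueness for the state equation, $\tilde y=y$ outside $K$.

In all other cases take $\nu=0$. Then $\tilde y=y$ on $(t_0,a)$. If $b<t_f$, then (b) holds, and on $(b,t_f)$ only the states differ. By (2.7) they differ by $O(\eta)$, so (2.6) shows that $E(t,\tilde y)-E(t,y)=o(\eta)$ there.

In every case, (2.5) now gives

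$$
\int_I\big(E(t,\tilde y)-E(t,y)\big)\,dt\le2\eta W(K)+o(\eta).
$$

Let $\Delta:=\tilde y-y$. Then $\|\Delta\|_\infty=O(\sqrt\eta)$, and $\Delta/\sqrt\eta\to h$, with uniform convergence of the states and $L^2$ convergence of the controls. Integrating (2.5) along the segment from $y$ to $\tilde y$ yields

$$
\mathcal L(\tilde y)-\mathcal L(y)=\langle\delta y,\Delta\rangle+\tfrac12\langle\Delta,\Delta\rangle+O(\eta^{3/2})
=\eta\big(\langle z,h\rangle+\tfrac12\|h\|^2+o(1)\big).
$$

Since $y$ is a minimizer, (2.4) implies

$$
0\le\langle z,h\rangle+\tfrac12\|h\|^2+2W(K).
$$

Elements with bounded control are dense in $\mathcal X$. They are also dense in $\mathcal X_K$, whose controls form a closed subspace of finite codimension in $L^2(K)$. We may therefore take $h=-P_Kz$, or $h=-z$ with $K=I$. This proves $z\in\mathcal B$.

(ii) Fix $\theta\in(0,1)$ and $\gamma>0$. Set $z_0=\theta z$, and choose $r$ by Lemma 2.7. Define

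$$
g(t,y):=\hat g(t,y)+\eta\,\sigma(t)\Big[2\chi_r\Big(\frac{x-\bar x(t)}{\sqrt\eta}-z_0^x(t),\ \frac{p-\bar p}{\sqrt\eta}-z_0^p\Big)-1\Big].
$$

Then $g\in\mathcal E(\eta,C\sqrt\eta/r)$, and $g-\hat g$ is independent of $u$. For small $\eta$ we have $C\sqrt\eta/r\le\min\{L(\eta),L_0\}$. By Lemma 2.6, $\mathcal S(g)$ is nonempty, and its elements are local minimizers with $\|\delta y\|_\infty=O(\sqrt\eta)$. Here $O(\cdot)$ may depend on $r$.

For feasible triples with $\|\delta y\|_\infty=O(\sqrt\eta)$, the estimates (2.7) and (2.8) give

$$
\eta^{-1}\big(J(y;g)-\bar J\big)=\Gamma_r\big(z(y)/\sqrt\eta\big)-W(I)+O(\sqrt\eta).
$$

Choose $z_1\in\mathcal X$ with bounded control and $\Gamma_r(z_1)\le\Gamma_r(z_0)+r/2$. Compare $y\in\mathcal S(g)$ with the triple generated by $(\bar u,\bar p)+\sqrt\eta\,(z_1^u,z_1^p)$. For small $\eta$, this gives $\Gamma_r(z(y)/\sqrt\eta)\le\Gamma_r(z_0)+r$, and hence $\|z(y)/\sqrt\eta-\theta z\|\le\gamma$. Moreover, (2.9) gives $\|\delta y-z(y)\|_{\mathcal Y}=O(\eta)$. Letting $\theta\to1$ and $\gamma\to0$ sufficiently slowly as $\eta\to0$ completes the proof. ∎

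### 2.4 Mean Oscillation of the Control Error

Consider the finite-dimensional space

$$
V:=\{B^T\mu:\ \mu'=-A^T\mu\}.
$$

A control $v$ supported in $K$ satisfies $\int_K\Phi(b,t)Bv\,dt=0$ exactly when $v\perp V$ in $L^2(K)$. To relate $\mathcal B$ to the classical space BMO, we require regularity in time.

**Assumption 2.9.**

(i) The control $\bar u$ is Lipschitz. The functions $F(t,y)$ and $l(t,y,\hat g(t,y))$, and their $y$-derivatives up to order two, are Lipschitz in $(t,y)$ on bounded sets.

(ii) $B(t)$ has full column rank for every $t\in\bar I$.

(iii) For some $m\ge0$, we have $V\subset C^{m+1}(\bar I)$, and no nonzero element of $V$ vanishes at a point of $\bar I$ together with its first $m$ derivatives.

Condition (iii) holds if $A$ and $B$ are real analytic on $\bar I$. Indeed, at each point some finite jet is injective on $V$, injectivity persists nearby, and $\bar I$ is compact.

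By (i) and (ii), the matrices $B(a)^T$ have uniformly bounded right inverses. Thus, for every $a\in\bar I$ and $s\in\mathbb R^{n_u}$, there is $\psi\in V$ with

$$
|\psi(t)-s|\le C|t-a|\,|s|,\qquad t\in I.\tag{2.14}
$$

The next lemma uses Campanato's iteration [Cam64], with $V$ in place of a space of polynomials.

**Lemma 2.10.** *Let Assumptions 2.2, 2.3, and 2.9 hold. If $\|v\|_1\le M$ and $\inf_{\psi\in V}\|Rv-\psi\|_{L^1(K)}\le M|K|$ for every $K$, then $[v]\le CM$.*

*Proof.* We first show that

$$
\|\psi'\|_{L^\infty(K)}\le C|K|^{-2}\|\psi\|_{L^1(K)},\qquad\psi\in V.\tag{2.15}
$$

Normalize $\psi$ in a fixed norm on $V$, and let $T$ be its Taylor polynomial of degree $m$ at $a$. Equivalence of norms on polynomials and Assumption 2.9(iii) give

$$
|K|^{-1}\|T\|_{L^1(K)}\ge c\sum_{j=0}^m|\psi^{(j)}(a)|\,|K|^j\ge c|K|^m .
$$

On the other hand, $|\psi-T|+|K||\psi'-T'|\le C|K|^{m+1}$ on $K$. Since (2.15) holds for $T$, it holds for $\psi$ when $|K|$ is below a fixed threshold. On longer intervals the same estimates, applied to a subinterval, give $\|\psi\|_{L^1(K)}\ge c$. This proves (2.15).

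Choose $K=K_0\subset\dots\subset K_n=I$ with $|K_{j+1}|=\min\{2|K_j|,|I|\}$. Let $\psi_j\in V$ be a best $L^1(K_j)$ approximation of $Rv$, and set $\psi_{n+1}=0$. Then $\|\psi_j-\psi_{j+1}\|_{L^1(K_j)}\le CM|K_j|$. By (2.15),

$$
\|\psi_0'\|_{L^\infty(K)}\le CM\sum_j|K_j|^{-1}\le CM/|K| .
$$

Consequently $\|Rv-\psi_0(a)\|_{L^1(K)}\le CM|K|$, and so $|K||\psi_0(a)|\le CM$. Since $R^{-1}$ is Lipschitz, it follows that $\|v-R(a)^{-1}\psi_0(a)\|_{L^1(K)}\le CM|K|$. ∎

The free final state imposes an additional condition at $t_f$. Accordingly, we set

$$
\|v\|_{\rm BMO}:=[v]+\sup_{t_0\le a<t_f}|v_{(a,t_f)}| .
$$

**Theorem 2.11.** *Let Assumptions 2.2, 2.3, and 2.9 hold. Every $z\in\mathcal B$ satisfies $\|z^u\|_{\rm BMO}+|z^p|\le C$. If $\operatorname{ess\,inf}w>0$, then conversely every $z\in\mathcal X$ with $\|z^u\|_{\rm BMO}+|z^p|\le c$ belongs to $\mathcal B$.*

*Proof.* For $h\in\mathcal X_K$ we have $\|h^x\|_\infty\le C\|h^u\|_1$. Hence, for $z\in\mathcal X$,

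$$
\Big|\langle z,h\rangle-\int_K(h^u)^TRz^u\,dt\Big|\le C\|z\|\,|K|^{1/2}\|h^u\|_2 .\tag{2.16}
$$

Let $\delta_K$ be the $L^2(K)$ distance from $Rz^u$ to $V$ if $b<t_f$, and to $\{0\}$ if $b=t_f$. Taking suprema over $h$ in (2.16) gives

$$
\delta_K\le C\big(\|P_Kz\|+\|z\||K|^{1/2}\big),\qquad\|P_Kz\|\le C\big(\delta_K+\|z\||K|^{1/2}\big).
$$

If $z\in\mathcal B$, then $\|z\|\le C$ and $\delta_K\le C|K|^{1/2}$. This bounds the means over intervals ending at $t_f$, and Lemma 2.10 bounds $[z^u]$.

Conversely, let $\|z^u\|_{\rm BMO}+|z^p|\le1$. Theorem 2.1(i) gives $\|z^u-z^u_K\|_{L^2(K)}\le C|K|^{1/2}$, and therefore $\|z\|\le C$ and $|K||z^u_K|\le C$. If $b<t_f$, apply (2.14) with $s=R(a)z^u_K$. If $b=t_f$, use $|z^u_K|\le1$. In both cases $\delta_K\le C|K|^{1/2}$. Thus $\|P_Kz\|^2\le C|K|\le CW(K)$, and scaling proves the claim. ∎

If the error has a small state derivative, the mean oscillation bound also holds for fixed $\eta$. No bound on its derivatives with respect to $u$ or $p$ is needed.

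**Theorem 2.12.** *Let Assumptions 2.2, 2.3, and 2.9 hold. If $L\le L_0$, $g\in\mathcal E(\eta,L)$, and $y\in\mathcal S(g)$, then*

$$
[\delta u]\le C\sqrt\eta,\qquad\|\delta u\|_s\le Cs\sqrt\eta\quad(1\le s<\infty),\qquad
\|\delta u\|_\infty\le C\sqrt\eta\,\log\Big(2+\frac L{\sqrt\eta}\Big).
$$

*Proof.* Set $\kappa:=L+\sqrt\eta$ and $M:=[\delta u]$. Lemmas 2.5 and 2.6 give

$$
\|\delta x\|_\infty+\|\delta u\|_1+|\delta p|\le C\sqrt\eta,\qquad\|\delta u\|_\infty\le C\kappa .
$$

In particular, $M$ is finite. Fix $K$, and let $v$ be supported in $K$, with $v\perp V$ and $\|v\|_\infty\le\sqrt\eta$.

*Step 1: a cancellation estimate.* Let $\Theta(t,s)$ be a matrix function, defined for $|s|\le\|\delta u\|_\infty$, with $\Theta(t,0)=0$. Suppose it is $\beta$-Lipschitz in $s$, where $\beta\le C$, and $C|s|$-Lipschitz in $t$. We claim that

$$
\Big|\int_K\Theta(t,\delta u)\,v\,dt\Big|\le C\sqrt\eta\,|K|\,(\beta M+\sqrt\eta).\tag{2.17}
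$$

Since $|K||\delta u_K|\le C\sqrt\eta$, replacing $\Theta(t,\delta u(t))$ by $\Theta(a,\delta u_K)$ changes the integral by at most the right-hand side. By (2.14) and $v\perp V$, we have $|\int_Kv\,dt|\le C\sqrt\eta|K|^2$. The remaining integral is therefore at most $C|\delta u_K|\sqrt\eta|K|^2\le C\eta|K|$.

*Step 2: the change in the state.* Let $\tilde y$ be the $g$-feasible triple generated by $(u+v,p)\in\mathcal U$, and let $\xi:=\tilde x-x$. On $K$, Gronwall's inequality gives $|\xi|\le C\sqrt\eta|K|$, and

$$
\xi'=A\xi+F_u(t,\bar x,\bar u+\delta u,\bar p)\,v+O(\eta+|\delta u||\xi|).
$$

The remainder has integral $O(\eta|K|)$ over $K$. Use $\int_K\Phi(b,t)Bv\,dt=0$, and apply (2.17) to

$$
\Theta(t,s)=\Phi(b,t)\big(F_u(t,\bar x,\bar u+s,\bar p)-B(t)\big).
$$

This gives

$$
|\xi(b)|\le C\sqrt\eta\,|K|\,(M+\sqrt\eta).\tag{2.18}
$$

By (2.6) and Gronwall's inequality, $|\xi|\le C|\xi(b)|$ on $[b,t_f]$.

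*Step 3: the change in the objective.* We use (2.4), whose total integrand is $H^g(t,y,\bar\lambda)+\bar\lambda'^Tx$. Between $y$ and $\tilde y$, this integrand and the terminal term have $x$-gradients of size $O(\kappa)$. Hence $(b,t_f)$ and the terminal term contribute at most $C\kappa|\xi(b)|$ to $J(\tilde y;g)-J(y;g)$.

Set $N(t,s,\mu):=\nabla_uH(t,\bar x,\bar u+s,\bar p,\bar\lambda+\mu)$. On $K$, the integrand changes by

$$
N(t,\delta u,0)^Tv+O(\eta+|\delta u||\xi|).
$$

Apply (2.17) to $\Theta(t,s)=(N(t,s,0)-R(t)s)^T$, for which $\beta=C\kappa$. Together with (2.18) and the optimality of $y$, this yields

$$
-\int_Kv^TR\,\delta u\,dt\le C\sqrt\eta\,|K|\,(\kappa M+\sqrt\eta).
$$

By $L^1$–$L^\infty$ duality, the supremum of the left-hand side over the admissible $v$ is $\sqrt\eta\,\inf_{\psi\in V}\|R\,\delta u-\psi\|_{L^1(K)}$. Lemma 2.10 therefore gives $M\le C(\kappa M+\sqrt\eta)$. Since $\kappa\le2L_0$ is small, $M\le C\sqrt\eta$. The $L^s$ bound follows from Theorem 2.1(i).

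*Step 4: the pointwise bound.* We have $N(t,0,0)=0$, and the derivatives of $N$ in $(s,\mu)$ are Lipschitz in $t$. Thus $N$ is $C(|s|+|\mu|)$-Lipschitz in $t$. For the function $U$ of Lemma 2.6, strong convexity and (2.10) give

$$
|U(t)-U(t')|\le C\big|N(t,U(t'),\mu(t))-N(t',U(t'),\mu(t'))\big|\le C\kappa|t-t'| .
$$

Hence $|\delta u-\delta u_K|\le C\sqrt\eta$ a.e. on every $K$ of length $|I|\sqrt\eta/\kappa$. Enlarging an interval by a factor of at most two changes the mean of $\delta u$ by at most $2M$. Therefore $|\delta u_K|\le|\delta u_I|+CM\log(2\kappa/\sqrt\eta)$, which completes the proof. ∎

The logarithm is necessary in every such problem for which $w$ is bounded away from zero.

**Theorem 2.13.** *Let Assumptions 2.2, 2.3, and 2.9 hold, and let $w_0:=\operatorname{ess\,inf}w>0$. There is $C_1$ such that, whenever $C_1\sqrt\eta\le L\le L_0$, some $g\in\mathcal E(\eta,L)$ has $\mathcal S(g)=\{y_*\}$ with*

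$$
\|u_*-\bar u\|_\infty\ge c\sqrt\eta\,\log(L/\sqrt\eta).
$$

*Proof. Step 1: the trajectory.* Choose a unit vector $\nu$ with $B(t_0)^T\nu\ne0$. For a small constant $\gamma\in(0,1]$ to be fixed below, set

$$
\tau(t):=t-t_0+\sqrt\eta/L,\qquad k(t):=\gamma\sqrt\eta\,\nu/\tau(t).
$$

Then $\|k\|_\infty\le L$. By Lemma 2.6(i), the functional $J_k$ with $g=\hat g$ has a minimizer $y_*$. Hardy's inequality gives $|\int_Ik^T\delta x\,dt|\le C\sqrt\eta\,\|\delta y\|_{\mathcal Y}$. Comparing $y_*$ with $\bar y$ and using Lemma 2.5, we obtain $\|z(y_*)\|\le C\sqrt\eta$.

Lemma 2.6(ii) now applies. Thus $y_*$ and its costate $\lambda_*=\bar\lambda+\mu$ lie within $CL$ of $\bar y$ and $\bar\lambda$, and they satisfy the unconstrained first-order conditions for $J_k$. Since $|\Phi(s,t)-\mathrm{Id}|\le C\tau(s)$ for $s\ge t$, equation (2.11) gives

$$
\mu(t)=\int_t^{t_f}\Phi(s,t)^Tk(s)\,ds+O(\sqrt\eta)=\gamma\sqrt\eta\,\nu\log\frac{\tau(t_f)}{\tau(t)}+O(\sqrt\eta).
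$$

Moreover, $0=\nabla_uH(t,y_*,\lambda_*)=B^T\mu+O(|y_*-\bar y|)$. For large $C_1$ and a.a. $t\le t_0+\sqrt\eta/L$, we therefore have

$$
|u_*(t)-\bar u(t)|\ge c\gamma\sqrt\eta\log(L/\sqrt\eta)-C\sqrt\eta .
$$

Once $\gamma$ is fixed, a sufficiently large $C_1$ gives the stated lower bound.

*Step 2: the component function.* Define $d_*$ as in (2.3), with $(y_*,\lambda_*)$ in place of $(\bar y,\bar\lambda)$. Then $d_*^T\sigma\ge w_0/2$. Set $g=\hat g+e$, where

$$
e(t,x):=\gamma\eta\,\frac{\sigma(t)}{d_*(t)^T\sigma(t)}\,\sin\frac{\nu^T(x-x_*(t))}{\sqrt\eta\,\tau(t)} .
$$

For small $\gamma$ we have $g\in\mathcal E(\eta,L)$. Since $e$ vanishes along $y_*$, this triple is $g$-feasible.

Let $y$ be any $g$-feasible triple. Put $\Delta:=y-y_*$, $h:=z(y)-z(y_*)$, and $\beta:=\nu^T\Delta^x/\tau$. Along $y$ we have $|e|\le C\sqrt\eta\,|\beta|$, and Hardy's inequality gives $\|\beta\|_2\le C\|\Delta\|_{\mathcal Y}$. Furthermore,

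$$
(\Delta^x-h^x)'=A(\Delta^x-h^x)+O(\rho|\Delta|+|e|).
$$

Since $\sqrt\eta\le\rho$, it follows that $\|\Delta-h\|_{\mathcal Y}\le C\rho\|\Delta\|_{\mathcal Y}$. Hence $\|\Delta\|_{\mathcal Y}+\|\beta\|_2\le C\|h\|$.

Use (2.4) with $\lambda_*$ in place of $\bar\lambda$, and call the resulting Lagrangian $\mathcal L_*$. The first-order conditions for $J_k$ give $\mathcal L_*'(y_*)\Delta=-\gamma\sqrt\eta\int_I\beta\,dt$. Between $y_*$ and $y$, the second variation of $\mathcal L_*$ differs from (2.2) by $O(\rho)$. Finally, $(H^g-H)(t,y,\lambda_*)=d_*^Te+O(|e||\Delta|+|e|^2)$. Using $|\sin s-s|\le s^2/2$, we conclude that

$$
J(y;g)-J(y_*;g)\ge\big(\tfrac12-C\rho\big)\|h\|^2+\gamma\eta\int_I\Big(\sin\frac\beta{\sqrt\eta}-\frac\beta{\sqrt\eta}\Big)dt
\ge\big(\tfrac12-C\rho-C\gamma\big)\|h\|^2 .
$$

For small $\rho$ and $\gamma$, the triple $y_*$ is therefore the unique minimizer. ∎

## 3 Sharp Error Estimate for the QoI

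Let $\tilde z\in\mathcal X$ represent the derivative of $q(\cdot\,;\hat g)$ at $\bar y$:

$$
\langle\tilde z,h\rangle=q_y(\bar y;\hat g)h\qquad\text{for all }h\in\mathcal X .
$$

Equivalently, $-\tilde z$ minimizes $\frac12\|h\|^2+q_y(\bar y;\hat g)h$ over $\mathcal X$. This is the adjoint linear quadratic problem of [CH25a, Sec. 2.4].

For $h\in\mathcal X$, define

$$
\|h\|_{\rm at}:=\inf\Big\{W(I)^{1/2}\|h_0\|+\sum_{j=1}^nW(K_j)^{1/2}\|h_j\|\ :\ h=\sum_{j=0}^nh_j,\ \ h_0\in\mathcal X,\ \ h_j\in\mathcal X_{K_j}\Big\},\tag{3.1}
$$

where $n\ge0$ and the intervals $K_j$ are arbitrary. The $h_j$ play the role of atoms of the Hardy space $H^1$ [Coi74]. The requirement that the linearized state return to zero replaces the usual zero-mean condition. The duality used below is the analogue of $H^1$–BMO duality [FS72].

**Theorem 3.1.** *Let Assumptions 2.2 and 2.3 hold. Suppose that either*

- (a) *$(A,B)$ is controllable on every subinterval and $\mathcal F_\eta:=\mathcal E(\eta)$, or*
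- (b) *$\mathcal F_\eta:=\mathcal E(\eta,L(\eta))$, where $L(\eta)\to0$ and $L(\eta)/\sqrt\eta\to\infty$.*

*Then, as $\eta\to0$,*

$$
\Big\{\frac{q(y;g)-q(\bar y;\hat g)}{\sqrt\eta}:\ g\in\mathcal F_\eta,\ y\in\mathcal S(g)\Big\}\longrightarrow\big[-2\|\tilde z\|_{\rm at},\ 2\|\tilde z\|_{\rm at}\big]
$$

*in the Hausdorff distance. In particular,*

$$
\sup_{g\in\mathcal F_\eta,\ y\in\mathcal S(g)}|q(y;g)-q(\bar y;\hat g)|=\big(2\|\tilde z\|_{\rm at}+o(1)\big)\sqrt\eta .\tag{3.2}
$$

*If $\operatorname{ess\,inf}w>0$ and $\tilde z\ne0$, then $\|\tilde z\|_{\rm at}>0$.*

*Proof.* The function $\|\cdot\|_{\rm at}$ is a continuous seminorm on $\mathcal X$. By (2.12) and (3.1), $z\in\mathcal B$ if and only if $\langle z,h\rangle\le2\|h\|_{\rm at}$ for every $h\in\mathcal X$. The Hahn–Banach and Riesz theorems give such a $z$ with equality at $h=\tilde z$. Since $\mathcal B$ is convex and symmetric,

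$$
\{\langle\tilde z,z\rangle:z\in\mathcal B\}=\big[-2\|\tilde z\|_{\rm at},\,2\|\tilde z\|_{\rm at}\big].
$$

Taylor's theorem, (1.3), and Lemma 2.5 give, uniformly for $g\in\mathcal E(\eta)$ and $y\in\mathcal S(g)$,

$$
q(y;g)-q(\bar y;\hat g)=\langle\tilde z,z(y)\rangle+O(\eta).
$$

By Theorem 2.8(i), the rescaled QoI errors are bounded and all their accumulation points lie in the interval. By Theorem 2.8(ii), every point of the interval is a limit of rescaled errors. Compactness of the interval then gives Hausdorff convergence.

For the last claim, note that (2.16) does not use Assumption 2.9. If $\operatorname{ess\,inf}w>0$, it shows that $\mathcal B$ contains a positive multiple of every $z\in\mathcal X$ with bounded control. These elements are dense, so a nonzero $\tilde z$ is not orthogonal to $\mathcal B$. ∎

**Remark 3.2.** Any decomposition of $\tilde z$ in (3.1) gives an upper bound for the constant in (3.2), and any $z\in\mathcal B$ gives a lower bound. The trivial decomposition $\tilde z=h_0$ gives the quadratic growth bound $2W(I)^{1/2}\|\tilde z\|$.

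The constant vanishes when the QoI is the objective, since then $\tilde z=0$. It also vanishes when $w=0$. This is the case in the tracking example of [CH25a, Sec. 4], where the nominal solution matches the reference exactly, so that $\bar\lambda=0$ and $d=0$.

## 4 Examples

### 4.1 An Explicit QoI Constant

On $I=(0,1)$, consider

$$
\min\int_0^1\Big(\tfrac12u^2+g(t,x,u)\Big)dt\qquad\text{s.t.}\quad x'=u,\quad x(0)=0,
$$

with $\hat g=0$ and $\epsilon=1$. Then $\bar y=0$ and $w=1$. Identifying $z$ with its control $v$, the set $\mathcal B$ is given by

$$
\frac1{|K|}\int_K|v-v_K|^2\,dt\le4\quad\text{for all }K,\qquad\int_a^1v^2\,dt\le4(1-a)\quad\text{for all }a.\tag{4.1}
$$

Let the QoI be the mean control over $(0,\tau)$, where $0<\tau\le1/4$. We show that

$$
2\|\tilde z\|_{\rm at}=\Lambda:=4+2\log\frac1{4\tau}.\tag{4.2}
$$

The quadratic growth bound is $2/\sqrt\tau$. For $\tau=10^{-4}$ it equals $200$, while $\Lambda\approx19.6$. The relation (4.2) and the extremal function below correspond to the sharp weak John–Nirenberg inequality of Vasyunin and Volberg [VV14]. We give a direct verification.

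*Upper bound.* For $v\in\mathcal B$, set $m(t):=v_{(0,t)}$ and $\beta:=m-v=-tm'$. Differentiation shows that $\int_0^t\beta^2=\int_0^t|v-m(t)|^2$. Thus (4.1) gives

$$
\int_0^t\beta^2\le4t,\qquad m(1)^2+\int_0^1\beta^2\le4 .
$$

The weight $\omega(t):=1/\min\{\max\{2t,4\tau\},1\}$ is nonincreasing, with $\omega(1)=1$. Integration by parts and direct computation yield

$$
m(1)^2+\int_0^1\omega\beta^2\,dt\le4\int_0^1\omega\,dt=\Lambda,\qquad1+\int_\tau^1\frac{dt}{\omega t^2}=\Lambda .
$$

By the Cauchy–Schwarz inequality, $m(\tau)=m(1)+\int_\tau^1\beta/t\,dt\le\Lambda$.

*Attainment.* Take $v=\Lambda$ on $(0,\tau)$ and $v=2\log\omega$ on $(\tau,1)$. Then $\beta=0$ on $(0,\tau)$ and $\beta=1/(\omega t)$ on $(\tau,1)$. It follows that $\int_0^t\beta^2\le4t$ and $\int_0^1v^2=4$. Since $v$ is nonnegative and nonincreasing, the second condition in (4.1) holds. For the first there are three cases.

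- If $a\ge\tau$, then on $K$ the function $v$ is a $1$-Lipschitz function of $2\log t$. The variance of $\log t$ on $K$ is $1-ab\log^2(b/a)/(b-a)^2\le1$.
- If $b\le2\tau$, then $v$ takes at most two values on $K$, which differ by $4$.
- If $a<\tau$ and $b>2\tau$, then $v_K\le m(2\tau)=\Lambda-2$. The quantity $\int_K|v-v_K|^2-4|K|$ is nonpositive at $a=0$, and its derivative in $a$ is $4-(\Lambda-v_K)^2\le0$.

Hence $v\in\mathcal B$, which proves (4.2).

### 4.2 The Role of Controllability

If both hypotheses in Theorem 2.8(i) are dropped, an uncontrollable state can record a detour permanently. Consider

$$
\min\int_0^1\Big(\tfrac12u^2+g_1\Big)dt\qquad\text{s.t.}\quad x_1'=u,\quad x_2'=g_2,\quad x(0)=0,
$$

with $\hat g=0$ and $\epsilon=(1,1)$. The set $\mathcal B$ is again given by (4.1). The function $v=5\cdot\mathbf 1_{(0,1/25)}$ violates (4.1) on $(0,2/25)$, but satisfies $\int_a^1v^2\le1-a$ for all $a$. Choose

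$$
g_1=\eta\big(2\chi_r(x_2/\eta)-1\big),\qquad g_2=\eta\,\chi_1\Big(\frac{x_1}{\sqrt\eta}-\int_0^tv\Big).
$$

For $u=\sqrt\eta\,(v+k)$, the objective divided by $\eta$ equals

$$
\tfrac12\|v+k\|_2^2+2\int_0^1\chi_r(\zeta_k)\,dt-1,\qquad\zeta_k(t):=\int_0^t\chi_1\Big(\int_0^sk\Big)ds .
$$

This functional is independent of $\eta$, coercive, and weakly lower semicontinuous on $L^2$. It has a minimizer $k_r$, which is bounded by the Euler–Lagrange equation. For small $\eta$, it therefore defines an element of $\mathcal S(g)$.

As $r\to0$, pass to a subsequence with $k_r\rightharpoonup k$ and $\|k_r\|_2\to s$. Let $a\in[0,1]$ be maximal such that $k=0$ a.e. on $(0,a)$. Then $\zeta_k>0$ on $(a,1)$. Comparison with the zero function and Fatou's lemma give

$$
0\ge-s\sqrt{1-a}+\tfrac12s^2+2(1-a)\ge\tfrac38s^2 .
$$

Thus $k_r\to0$, and $v\notin\mathcal B$ is a limit of rescaled optimal controls.

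## 5 Conclusions and Future Work

Under second-order sufficiency, a rank condition, and controllability on subintervals, error bars on the values of a component function determine the possible OCP solutions to leading order. They form the set (2.12), and one adjoint solution determines the exact leading-order QoI error through (3.1). For data that are regular in time, a small bound on the state derivative of the error enters the pointwise control estimate only through a logarithm. This logarithm is necessary whenever $w$ is bounded away from zero.

We have not treated inequality constraints, or the exact limit set when the error is required to be independent of time. Efficient evaluation of (3.1) is another open task. It could lead to an acquisition function for surrogate refinement that uses only error bars on values.
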